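# Limits of static-gain analysis for positive systems with time-varying feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper considers feedback loops in which $n$ scalar, stable, strictly causal, positive linear time-invariant systems are coupled by a gain that varies arbitrarily in a compact set of nonnegative matrices. In the worst case, integral linear constraints underestimate the stability margin of such a loop by a factor of exactly $n$. A diagonal quadratic test, which likewise uses only static gains, is shown to be within a factor $75\sqrt n$ of the margin whatever the dynamics. No static-gain test achieves a worst-case factor below $\lfloor\sqrt n\rfloor$. The upper bound comes from a converse theorem, which also shows that robust stability forces the joint spectral radius of the static loop gains to be $O(\log n)$. An example built from first-order lags shows that this order is attained.

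## I. INTRODUCTION

Positive systems map nonnegative inputs to nonnegative outputs, and their dynamics can often be ignored in stability analysis. Static gains decide the stability of a loop of positive linear time-invariant (LTI) systems [1], as well as robustness against structured norm-bounded uncertainty [2].

Integral linear constraints (ILCs) carry this principle to wider classes of uncertainty. They were introduced in [3], and Khong, Briat and Rantzer [4] proved an input-output stability theorem for them that covers time-varying and nonlinear systems. Extensions to monotone interconnections and to general cones appear in [5] and [6]. An ILC sees an LTI plant only through its static gain. The conclusions of [4] raise time-varying multipliers and $\mathbf L_\infty$ conditions as possible improvements.

When the uncertainty is a time-varying matrix, the plant dynamics do affect stability. For switched positive systems, stability of all convex combinations of the modes is necessary but not sufficient [7]. Stability under changes of the time constants is studied in [8]. Sharp quantitative results are available in discrete time, where the margin is the reciprocal of a joint spectral radius. Linear certificates approximate this radius within a factor $n$ for nonnegative matrices [9], and quadratic ones within $\sqrt n$ [10], [11]. In the present setting, those results concern one particular plant, a common delay in all channels.

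This paper determines how far the ILC test can be improved without using more information about the plant. The plant consists of $n$ scalar, stable, strictly causal positive LTI systems of arbitrary order, and the uncertainty is an arbitrarily time-varying nonnegative matrix. The results are as follows.

- The worst-case conservatism of the ILC test is exactly $n$. Neither its $\mathbf L_\infty$ counterpart nor a time-varying multiplier shared by all admissible gains lowers this factor.
- The least worst-case conservatism of a static-gain test is of order $\sqrt n$. Among the diagonally scaled $p$-norm tests, only $p=2$ attains this order.
- No plant has a margin exceeding $O(\log n)$ times the discrete-time margin, and some networks of first-order lags attain this order.

The main difficulty is to destabilise a loop whose dynamics are arbitrary. The usual device, fast switching, cannot establish a factor below $n$ (Remark 5.4). It is replaced here by a switching signal that infers, from elapsed time alone, how many times a signal has travelled round the loop. No earlier plant-independent bounds of order $\sqrt n$ or $\log n$ appear to be known.

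Section II sets up the problem. The switching signal is constructed in Section III and yields the converse theorem in Section IV. Section V bounds the conservatism of the tests. Section VI gives the two lower-bound examples, and Section VII concludes.

## II. NOTATION AND PRELIMINARIES

### A. Signals and systems

Vector $p$-norms and the matrix norms they induce are written $|\cdot|_p$. Inequalities between vectors are entrywise, $e_i$ is a unit vector, $\mathbf 1$ is the vector of ones, and $\rho$ is the spectral radius. The space $\mathbf L_1$ of integrable signals on $[0,\infty)$ has norm $\|u\|=\int_0^\infty|u(t)|_1dt$ and nonnegative cone $\mathbf L_{1+}$. The induced operator norm is also written $\|\cdot\|$.

A *plant* is an operator $M=\mathrm{diag}(M_1,\dots,M_n)$, where $M_i$ is convolution with a probability measure $\mu_i$ on $(0,\infty)$. Thus $\hat M(0)=I$, the static gains having been absorbed into the feedback. This covers delays and all stable, strictly proper, rational positive systems.

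Let $\mathcal A\subset\mathbb R_+^{n\times n}$ be nonempty and compact. An *admissible gain* is a Borel function $\Delta:[0,\infty)\to\mathcal A$, acting by multiplication. For $\gamma\ge0$, the interconnection $[\gamma\Delta,M]$ is
$$y=Mu+d_1,\qquad u=\gamma\Delta y+d_2 .$$
No $\mu_i$ has mass at zero, so $\gamma\Delta M$ is a contraction in the $\mathbf L_1$ norm weighted by $e^{-ct}$ when $c$ is large. Hence the loop is well-posed and positive, and on every finite horizon
$$(I-\gamma\Delta M)^{-1}=\sum_{m\ge0}(\gamma\Delta M)^m. \tag{1}$$
The loop is *stable* if this operator is bounded on $\mathbf L_1$. The *margin* is
$$\gamma^*(M,\mathcal A):=\sup\{\gamma:[\gamma\Delta,M]\text{ is stable for every admissible }\Delta\}.$$
The convention $1/0=\infty$ is used throughout.

Let $d=\psi e_{i_0}$, where $\psi$ is a probability density on $[0,\infty)$. Fubini's theorem gives
$$\|(\Delta M)^md\|=\sum_{i_1,\dots,i_m}\mathbb E\prod_{j=1}^m\Delta_{i_ji_{j-1}}(t_j),\qquad t_j=t_0+X_1+\dots+X_j. \tag{2}$$
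In each term, $t_0$ has density $\psi$, $X_j$ has law $\mu_{i_{j-1}}$, and these variables are independent. The norm $\|(\Delta M)^m\|$ is the supremum of (2) over $\psi$ and $i_0$.

*Lemma 2.1:* Let $c,g>0$. Suppose that for infinitely many $m$ there is an admissible $\Delta_m$ with $\|(\Delta_mM)^m\|\ge cg^m$. Then $\gamma^*(M,\mathcal A)\le1/g$.

*Proof:* Choose $d_m\in\mathbf L_{1+}$ of norm one and $T_m\ge1$ such that $(\Delta_mM)^md_m$ has mass at least $cg^m/2$ on $[0,T_m)$. Let $\Delta$ be the concatenation of the restrictions of the $\Delta_m$ to these intervals. Apply (1) to $d_m$, shifted to the start of its segment. By positivity, causality and time invariance of $M$, the response has norm at least $c(\gamma g)^m/2$. This is unbounded when $\gamma>1/g$. ∎

*Remark 2.2:* Diagonal plants entail no loss of generality. Let $G$ be convolution with a matrix of finite nonnegative measures on $(0,\infty)$, of which $n$ are nonzero. Then $G=BMC$, with one channel of $M$ for each nonzero entry and with $B,C\ge0$ determined by $\hat G(0)$. The identity $(I-XY)^{-1}=I+X(I-YX)^{-1}Y$ shows that the margin of $G$ against gains in a compact set $\mathcal D$ of nonnegative matrices is $\gamma^*(M,C\mathcal DB)$.

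### B. Static-gain tests

*Definition 2.3:* A *static-gain test* is a map $\phi$ such that $0\le\phi(\mathcal A)\le\gamma^*(M,\mathcal A)$ for all $M$ and $\mathcal A$. Its *conservatism* $\kappa_n(\phi)$ is the infimum of those $\kappa$ for which $\gamma^*(M,\mathcal A)\le\kappa\,\phi(\mathcal A)$ for all $M$ and $\mathcal A$ of dimension $n$.

No restriction is placed on the cost of evaluating $\phi$.

Let $\mathcal A^k$ be the set of products of $k$ elements of $\mathcal A$, and let $D$ range over the positive definite diagonal matrices. Define
$$\hat\rho:=\lim_{k\to\infty}\max_{A\in\mathcal A^k}|A|_1^{1/k},\qquad \sigma_p:=\inf_D\max_{A\in\mathcal A}|DAD^{-1}|_p,$$
$$r_k:=\inf_D\max_{A\in\mathcal A^k}\max_{i,j}\,(DAD^{-1})_{ij}^{1/k}.$$
The first quantity is the joint spectral radius.

The third has a standard description in terms of cycles. Give the edge $j\to i$ the weight $\Omega_{ij}=\max_{A\in\mathcal A^k}A_{ij}$. Then $r_k^k$ is the largest geometric mean of the weights along a closed walk. Indeed, these means are invariant under diagonal scaling. Conversely, let $\lambda$ exceed all of them, and let $z_i$ be the largest product of the weights $\Omega/\lambda$ along a possibly empty walk ending at $i$. Then $1\le z_i<\infty$ and $\Omega_{ij}z_j\le\lambda z_i$.

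Traversing a closed walk twice gives $r_1\le r_2$. Bounding a row or column sum by $n$ times the largest entry then gives
$$\hat\rho\le n^{1/k}r_k,\qquad \max(\sigma_1,\sigma_\infty)\le nr_1\le nr_2. \tag{3}$$

The next proposition shows that each $1/\sigma_p$ is a static-gain test. It adapts an argument used for difference equations with finitely many delays [12], in which paths are grouped by how often they use each delay.

*Proposition 2.4:* For every plant and every $p\in[1,\infty]$, $\gamma^*(M,\mathcal A)\ge1/\sigma_p$.

*Proof:* Suppose $|DAD^{-1}|_p\le\sigma$ on $\mathcal A$. Take independent variables $\xi_{il}$, $l\ge1$, with laws $\mu_i$, independent of $t_0$. For a multi-index $\alpha\in\mathbb Z_+^n$, put $\tau(\alpha)=t_0+\sum_i\sum_{l\le\alpha_i}\xi_{il}$. Set $x(0)=e_{i_0}$ and, for $\alpha\ne0$,
$$x(\alpha)=\Delta(\tau(\alpha))\,y(\alpha),\qquad y_i(\alpha)=x_i(\alpha-e_i),$$
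where $y_i(\alpha)=0$ if $\alpha_i=0$.

Along any increasing lattice path, the increments of $\tau$ are distinct variables $\xi_{il}$. Expanding the recursion therefore shows that (2) equals $\mathbb E\sum_{|\alpha|_1=m}|x(\alpha)|_1$.

Each entry $x_i(\alpha)$ at level $m-1$ occurs exactly once among the $y_i$ at level $m$. Hence the array $(Dx(\alpha))_{|\alpha|_1=m}$ has $p$-norm at most $\sigma^m|De_{i_0}|_p$. It has at most $n(m+1)^n$ entries, so $\|(\Delta M)^m\|=O(m^n\sigma^m)$. Thus (1) converges in norm when $\gamma\sigma<1$. ∎

The ILC test is the case $p=1$. For the present loop, [4, Thm. 5.1] concludes stability from the existence of a row vector $\Pi=(\pi_1,-\pi_2)$ and an $\epsilon>0$ such that
$$\int_0^\infty(\pi_1y-\tau\gamma\pi_2\Delta y)\,dt\ge0,\qquad \int_0^\infty(\pi_1Mu-\pi_2u)\,dt\le-\epsilon(\|Mu\|+\|u\|) \tag{4}$$
for all $u,y\in\mathbf L_{1+}$ and $\tau\in[0,1]$. These inequalities hold for every admissible $\Delta$ if, and only if, $0\le\pi_1<\pi_2$ and $\gamma\pi_2A\le\pi_1$ for all $A\in\mathcal A$. Such a multiplier exists exactly when $\gamma\sigma_1<1$.

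*Remark 2.5:* A linear time-varying multiplier shared by all admissible gains certifies nothing more. A bounded operator on $\mathbf L_1$ followed by integration is a bounded functional, so such a multiplier amounts to bounded functions $\pi_1(t),\pi_2(t)$ in (4). For almost every $t$, they satisfy
$$\pi_1(t)\ge0,\qquad\pi_1(t)\ge\gamma\pi_2(t)A,\qquad\int\pi_{1,i}(t+s)\,\mu_i(ds)\le\pi_{2,i}(t)-2\epsilon .$$
Averaging over $[0,T]$ and letting $T\to\infty$ along a subsequence yields a constant multiplier.

## III. COUNTING STEPS FROM ELAPSED TIME

To reproduce a product $A_m\cdots A_1$ in (2), the gain must equal $A_j$ at the random time $t_j$. The following lemma shows that this can be arranged at a bounded cost per step, whatever the laws of the increments.

*Lemma 3.1:* Let $m=kN$ with $k,N\ge1$, and let $X_1,\dots,X_m$ be strictly positive random variables. Suppose that $t_0$ and the $N$ blocks $(X_{(b-1)k+1},\dots,X_{bk})$ are mutually independent. Put $t_j=t_0+X_1+\dots+X_j$. Then there is a deterministic piecewise constant function $\chi:\mathbb R\to\{1,\dots,m\}$ such that
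$$\mathbb P\big(\chi(t_j)=j\text{ for }j=1,\dots,m\big)\ge\tfrac12c_k^{-m},\qquad c_k:=16k(2e)^{1/k}.$$

*Proof:* The function is first constructed at random.

*Step 1: nested partitions.* Take a Poisson process of unit intensity on $\mathbb R\times(0,\infty)$, independent of the $t_j$. Call the second coordinate of a point its *mark*. The first coordinates of the points with mark at most $\lambda$ cut $\mathbb R$ into left-closed intervals, called *$\lambda$-cells*.

Let $W_j$ be the least mark over $(t_{j-1},t_j]$. The times $t_{j-1}$ and $t_j$ lie in different $\lambda$-cells exactly when $W_j\le\lambda$. In that case, step $j$ is said to be *cut* at level $\lambda$.

Let $V_b$ be the minimum of the $W_j$ in block $b$, and $Y_b$ the sum of the $X_j$ in that block. The $V_b$ are independent. Moreover, $\mathbb P(V_b>\lambda)=\mathbb Ee^{-\lambda Y_b}$ is positive and decreases continuously and strictly from $1$ to $0$.

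*Step 2: a search tree.* Given a nonempty interval $I$ of block indices and $\lambda\ge0$, define $\lambda'>\lambda$ by
$$\prod_{b\in I}(1-p_b)=e^{-1},\qquad p_b:=\mathbb P(V_b\le\lambda'\mid V_b>\lambda).$$
Conditionally on $V_b>\lambda$ for all $b\in I$, exactly one of these variables is at most $\lambda'$ with probability
$$e^{-1}\sum_{b\in I}\frac{p_b}{1-p_b}\ge-e^{-1}\sum_{b\in I}\ln(1-p_b)=e^{-1}.$$
If this happens, make the corresponding index $b$ a root with threshold $\lambda_b=\lambda'$. Then repeat the procedure, from level $\lambda'$, on the parts of $I$ to the left and right of $b$. Otherwise declare failure.

At each repetition, the remaining variables are independent and conditioned only to exceed $\lambda'$. By induction, the procedure started from $I=\{1,\dots,N\}$ and $\lambda=0$ succeeds with probability at least $e^{-N}$.

Its output is a binary search tree, namely the Cartesian tree [13] of $(V_b)$. The thresholds are determined by the tree, and there are at most $4^N$ trees. Hence there is a fixed tree, with fixed thresholds $\lambda_b$ and subtree intervals $I_b$, for which the event
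$$V_b\le\lambda_b<V_{b'}\quad\text{for all }b\text{ and all }b'\in I_b\setminus\{b\} \tag{5}$$
has probability at least $(4e)^{-N}$.

Let $\mathcal E$ be the event that (5) holds and every $W_j$ is at most $\lambda_*$. Fix $\lambda_*$ so large that $\mathbb P(\mathcal E)\ge\frac12(4e)^{-N}$.

*Step 3: the function.* For every node $b$, assign to each $\lambda_b$-cell a direction, left or right. Assign to each $\lambda_*$-cell a label in $\{-k+1,\dots,k\}$. All these choices are uniform and independent.

Given $t$, descend from the root, following at node $b$ the direction of the $\lambda_b$-cell containing $t$. The descent leaves the tree through a gap $g(t)\in\{0,\dots,N\}$, where gap $g$ lies between nodes $g$ and $g+1$. Let $\chi(t)$ be $kg(t)$ plus the label at $t$ if this sum lies in $\{1,\dots,m\}$, and let $\chi(t)=1$ otherwise.

*Step 4: the probability of success.* Fix the times and the Poisson process so that $\mathcal E$ holds. Choose an index $a_b$ in block $b$ with $W_{a_b}=V_b$, and put $g_j=\#\{b:a_b\le j\}$. Then $j-kg_j\in\{-k+1,\dots,k\}$. The times $t_j$ lie in distinct $\lambda_*$-cells, so all of them receive the labels $j-kg_j$ with probability $(2k)^{-m}$.

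It remains to obtain $g(t_j)=g_j$ for all $j$. Consider a node $b$ with $I_b=\{p,\dots,q\}$. It lies on the route to gap $g_j$ exactly when $a_{p-1}\le j<a_{q+1}$, with the conventions $a_0=1$ and $a_{N+1}=m+1$. For these $j$, the required direction is left if $j<a_b$ and right otherwise.

Step $a_b$ is cut at level $\lambda_b$, so no cell receives conflicting requirements. By (5), the steps between these times that are cut at level $\lambda_b$ comprise at most $k$ in block $b$ and at most $k-1$ in each of blocks $p-1$ and $q+1$. Thus at most $3k-1$ directions are prescribed at node $b$.

The overall probability of success is therefore at least
$$\tfrac12(4e)^{-N}\,2^{-(3k-1)N}\,(2k)^{-m}=\tfrac12c_k^{-m}.$$
The random function $\chi$ is independent of the times $t_j$, so one of its realisations achieves this bound. ∎

## IV. A CONVERSE STATIC-GAIN THEOREM

Lemma 3.1 leads to necessary conditions for robust stability that are independent of the plant.

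*Theorem 4.1:* For every plant $M$, every $\mathcal A$ and every $k\ge1$,
$$\gamma^*(M,\mathcal A)\le c_k/r_k. \tag{6}$$
Consequently,
$$\gamma^*(M,\mathcal A)\le16e\,\lceil\ln(2en)\rceil/\hat\rho. \tag{7}$$
If $\mu_1=\dots=\mu_n$, then $1/\hat\rho\le\gamma^*(M,\mathcal A)\le32e/\hat\rho$.

*Proof:* Assume $r_k>0$, since otherwise (6) is trivial. Repeating an optimal closed walk gives, for infinitely many $N$, indices $\iota_0,\dots,\iota_N$ and matrices $A_1,\dots,A_m\in\mathcal A$, with $m=kN$, such that
$$\prod_{b=1}^N(A_{bk}\cdots A_{(b-1)k+1})_{\iota_b\iota_{b-1}}=r_k^m .$$
Thus the weights $r_k^{-m}\prod_j(A_j)_{i_ji_{j-1}}$ form a probability distribution on the paths $(i_0,\dots,i_m)$ with $i_{bk}=\iota_b$ for all $b$. This distribution factorises over the blocks.

Draw a path from it. Given the path, draw the $X_j$ independently with laws $\mu_{i_{j-1}}$. The resulting blocks of increments are independent, so Lemma 3.1 supplies a function $\chi$. Put $\Delta(t)=A_{\chi(t)}$.

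In (2), retain only these paths and only the event that $\chi(t_j)=j$ for all $j$. This gives
$$\|(\Delta M)^m\|\ge\tfrac12(r_k/c_k)^m,$$
and (6) follows from Lemma 2.1.

By (3), $c_k/r_k\le16k(2en)^{1/k}/\hat\rho$. The choice $k=\lceil\ln(2en)\rceil$ gives (7).

If all the $\mu_i$ coincide, the law of the times does not depend on the path. Then (2) equals $\mathbb E|\Delta(t_m)\cdots\Delta(t_1)e_{i_0}|_1$, which gives $\gamma^*\ge1/\hat\rho$. By submultiplicativity, some element of $\mathcal A^m$ has a column sum of at least $\hat\rho^m$. Lemma 3.1 with $k=1$ and Lemma 2.1 then give $\gamma^*\le c_1/\hat\rho=32e/\hat\rho$. ∎

*Remark 4.2:* Strict causality is needed. If $M$ is the identity operator and $\mathcal A=\{e_1e_2^T,e_2e_1^T\}$, the loop is stable for all $\gamma$, although $\hat\rho=r_1=1$.

## V. CONSERVATISM OF STATIC-GAIN TESTS

Combining (7) with the factor $\sqrt n$ of [10], [11] would lead to a conservatism bound of order $\sqrt n\log n$. The logarithm is avoided by comparing $\sigma_2$ directly with $r_2$. The weights in the next proof are chosen as in Lozanovskii's factorisation [14].

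*Lemma 5.1:* $\sigma_2\le\sqrt n\,r_2$.

*Proof:* Let $r>r_2$. After a diagonal scaling, every entry of every matrix in $\mathcal A^2$ is at most $r^2$. For large $R$, the compact convex set
$$\mathcal C=\{x:0\le x\le R\mathbf 1,\ Ax\le r\mathbf 1\text{ for all }A\in\mathcal A\}$$
contains every column of $A/r$, for every $A\in\mathcal A$. It also contains a strictly positive vector.

Let $v$ maximise $\sum_i\ln v_i$ over $\mathcal C$. Optimality gives $\sum_ix_i/v_i\le n$ for all $x\in\mathcal C$. Hence $\sum_iA_{ij}/v_i\le nr$ for all $A\in\mathcal A$ and all $j$. By the Cauchy–Schwarz inequality, for every $x\in\mathbb R^n$,
$$\sum_i\frac{(Ax)_i^2}{v_i}\le\sum_i\frac{(Av)_i}{v_i}\sum_jA_{ij}\frac{x_j^2}{v_j}\le nr^2\sum_j\frac{x_j^2}{v_j}.$$
Take $D=\mathrm{diag}(v_i^{-1/2})$ and let $r\downarrow r_2$. ∎

The next lemma combines fast switching with the estimate underlying [9].

*Lemma 5.2:* Every matrix $\bar A=\frac1n\sum_{j=1}^nA_j$ with $A_j\in\mathcal A$ satisfies $\gamma^*(M,\mathcal A)\le1/\rho(\bar A)$. Some such matrix satisfies $\sigma_1\le n\rho(\bar A)$.

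*Proof:* On successive intervals of length $\delta$, choose $\Delta$ independently and uniformly from the list $A_1,\dots,A_n$. Put $\theta=\min_i\mu_i((\delta,\infty))$. If all increments exceed $\delta$, the times in (2) lie in distinct intervals. The mean of (2) is therefore at least $\theta^m|\bar A^me_{i_0}|_1$, which is at least $(\theta\rho(\bar A))^m$ for some $i_0$. Apply Lemma 2.1 and let $\delta\downarrow0$.

For the second claim, let $\epsilon>0$ and $E=\epsilon\mathbf 1\mathbf 1^T$. Brouwer's theorem on the simplex gives $z>0$ and $\lambda>0$ such that
$$\max_{A\in\mathcal A}\,\big(z^T(A+E)\big)_j=\lambda z_j\quad\text{for all }j.$$
Then $\sigma_1\le\lambda$. If $A_j$ attains the $j$th maximum, then $z^T(\bar A+E)\ge(\lambda/n)z^T$, so $\rho(\bar A+E)\ge\sigma_1/n$. Let $\epsilon\downarrow0$ and use compactness. ∎

*Theorem 5.3:* Let $p\in[1,\infty]$ and $\eta(p)=\max(1/p,1-1/p)$. Then
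$$n^{\eta(p)}\le\kappa_n(1/\sigma_p)\le75\,n^{\eta(p)},\qquad\kappa_n(1/\sigma_1)=\kappa_n(1/\sigma_\infty)=n .$$
In particular, for every plant $M$ and every $\mathcal A$,
$$\frac1{\sigma_2}\le\gamma^*(M,\mathcal A)\le\frac{75\sqrt n}{\sigma_2}. \tag{8}$$

*Proof:* For nonnegative $A$, Hölder's inequality gives the weighted interpolation bound
$$|DAD^{-1}|_p\le|D_0AD_0^{-1}|_{p_0}^{1-\theta}\,|D_1AD_1^{-1}|_{p_1}^{\theta},$$
where $0<\theta<1$, $D=D_0^{1-\theta}D_1^\theta$ and $1/p=(1-\theta)/p_0+\theta/p_1$. Interpolating between (3) and Lemma 5.1 yields $\sigma_p\le n^{\eta(p)}r_2$. Since $c_2=32\sqrt{2e}<75$, the upper bound follows from (6).

Lemma 5.2 gives $\kappa_n(1/\sigma_1)\le n$. Applying its second claim to the transposed matrices gives $\kappa_n(1/\sigma_\infty)\le n$.

For the lower bounds, take $\mathcal A=\{\mathbf 1e_j^T:1\le j\le n\}$. Here $|D\mathbf 1e_j^TD^{-1}|_p=|D\mathbf 1|_p/D_{jj}$, so $\sigma_p=n^{1/p}$. In particular $\sigma_\infty=1$, and $\gamma^*\ge1$ by Proposition 2.4. The transposed set has $\sigma_p=n^{1-1/p}$, and again $\gamma^*\ge1$. ∎

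The condition $\gamma\sigma_2<1$ asks for a diagonal $P\succ0$ with $\gamma^2A^TPA\prec P$ for all $A\in\mathcal A$. For finite $\mathcal A$, this is a semidefinite program whose size does not depend on the order of the plant.

*Remark 5.4:* Fast switching alone cannot prove (8). For $\mathcal A=\{e_{j+1}e_j^T\}$, with indices modulo $n$, every $\sigma_p$ equals $1$ and the plant $e^{-s}I$ has margin $1$. Yet every convex combination of these matrices has spectral radius at most $1/n$.

## VI. EXAMPLES

Padding the matrices in $\mathcal A$ with zero rows and columns changes neither the margin nor $\hat\rho$ nor $\sigma_p$. An example in one dimension therefore serves in all higher dimensions.

### A. Two plants with the same static gain

*Theorem 6.1:* Every static-gain test satisfies $\kappa_n(\phi)\ge\lfloor\sqrt n\rfloor$. This remains true if Definition 2.3 is restricted to rational plants.

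*Proof:* Let $q=\lfloor\sqrt n\rfloor$ and $\mathcal D=\{e_je_j^T:1\le j\le q\}$. Consider the $q\times q$ systems
$$\hat G_{ij}(s)=\frac1{1+s},\qquad\hat G'_{ij}(s)=e^{-(q+i-j)s}.$$
Both have static gain $\mathbf 1\mathbf 1^T$. By Remark 2.2, they correspond to two plants of dimension $q^2$ with the same set $\mathcal A$. All outputs of $G$ coincide and $\Delta$ passes one of them at a time. Hence $\|\Delta G\|\le1$, and the margin of $G$ is at least $1$.

Call $[l,l+1)$ a slot of type $j$ if the integer $l$ is congruent to $j$ modulo $q$. Set $\Delta=e_je_j^T$ on these slots. Suppose each input $u_j\ge0$ is supported on slots of type $j$. Then $(G'u)_i$ is supported on slots of type $i$ and passes through $\Delta$ unchanged. Thus $\|(\Delta G')^mu\|=q^m\|u\|$, and the margin of $G'$ is at most $1/q$. It follows that $\phi(\mathcal A)\le1/q$ and $\kappa_n(\phi)\ge q$.

For the rational case, replace each delay $e^{-\tau s}$ by $(1+\tau s/N)^{-N}$. Each increment in (2) is then $\tau$ plus a centred gamma error. Fix $l$ and let $N\to\infty$. Over any $l$ steps, the partial sums of the errors stay in $(-\frac14,\frac14)$ with probability tending to $1$. By the central limit theorem, their total has either prescribed sign with probability tending to $\frac12$.

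For large $N$, consider a path that starts in the middle half of a slot. With probability at least $\frac13$, it visits the correct slots for $l$ steps and ends in the middle half of the last one. Iterating gives $\|(\Delta G')^m\|\ge q^m3^{-m/l}$ for multiples $m$ of $l$. The margin is thus at most $3^{1/l}/q$, and $l$ is arbitrary. ∎

*Remark 6.2:* Suppose size is measured instead by the number $q$ of inputs and outputs of a square system $G$ as in Remark 2.2. Then the ILC test is exactly optimal in the worst case. To see this, put $K=\hat G(0)=BC$. Multipliers $(z^T,-z^TK-\epsilon\mathbf 1^T)$ certify every $\gamma<1/\sigma_1(K\mathcal D)$. Since $\rho(K\bar\Delta)=\rho(C\bar\Delta B)$ for each average $\bar\Delta$ of elements of $\mathcal D$, the proof of Lemma 5.2 bounds the margin by $q/\sigma_1(K\mathcal D)$. The example above shows that no static-gain test improves on the factor $q$. The improvement in (8) thus concerns systems with few nonzero entries.

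### B. First-order lags with nested time scales

The next example shows that the logarithm in (7) is necessary. Its unforced loop is the switched positive system $\dot x=\Lambda(\gamma\Delta(t)-I)x$, with $\Lambda$ diagonal.

*Theorem 6.3:* For every $n$ there are a plant $M$ consisting of $n$ first-order lags and a finite set $\mathcal A$ such that
$$\hat\rho=\sigma_1=1,\qquad\gamma^*(M,\mathcal A)\ge\tfrac1{56}\log_2n .$$

For this $\mathcal A$, the ILC test certifies the margin $1$. No static-gain test certifies more, because the plant $e^{-s}I$ has margin $1$.

In the example, a signal survives only if it meets $L$ modes in cyclic order. Its time scales are randomised so that no switching signal does much better than random guessing. The analysis uses an energy-increment argument of the kind familiar from regularity lemmas [15].

*Proof:* For $n<2^{56}$, take $\mathcal A=\{I\}$. For larger $n$, it suffices to construct, for each $L=2^H$ with $H\ge3$, an example with at most $2^{7L}$ channels and margin at least $L/2$. The largest such $L$ with $7L\le\log_2n$ then gives the claim.

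*Step 1: random scales.* Put $w_0=1$. For $1\le\ell\le H$ and $h=2^\ell$, put
$$Q_\ell=4^{h+1}h^3,\qquad w_\ell=1+Q_\ell(w_{\ell-1}+2).$$
The *dyadic intervals* are those obtained from $\{1,\dots,L\}$ by repeated halving. Give the whole interval the *base* $0$. A dyadic interval $J$ of size $2^\ell\ge2$ and base $a$ draws $\alpha_J$ uniformly, with fresh randomness, from
$$\{a+1+i(w_{\ell-1}+2):0\le i<Q_\ell\}. \tag{9}$$
It passes the base $\alpha_J+2$ to both of its halves. It also sets $\nu_j=\alpha_J+1$, where $j$ is the last element of its left half. This defines $\nu_1,\dots,\nu_{L-1}$. Put $\nu_0=0$.

*Step 2: the loop.* Let $Z_j$ be the list of the $\alpha_J$ for which $J$ contains both $j$ and $j+1$. The lists $Z_0$ and $Z_L$ are empty, and $Z_j$ determines $\nu_j$. To pass from $Z_{j-1}$ to $Z_j$, one discards the intervals ending at $j$ and makes fresh draws for those beginning at $j$. The bases for these draws are determined by the retained entries and the earlier fresh draws. Hence $(Z_j)$ is a Markov chain.

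The channels are the pairs $(j,z)$, where $0\le j<L$ and $z$ is a possible value of $Z_j$. There are at most $L\prod_\ell Q_\ell$ of them, and
$$\log_2\Big(L\prod_{\ell=1}^HQ_\ell\Big)=4L-4+\tfrac32H(H+3)\le7L .$$
Channel $(j,z)$ is the lag $1/(1+R^{-\nu_j}s)$, where $R>1$ is chosen below.

Let $\mathcal A=\{A_1,\dots,A_L\}$. The matrix $A_j$ has the entry $\mathbb P(Z_j=z'\mid Z_{j-1}=z)$ in row $(j\bmod L,z')$ and column $(j-1,z)$, and zeros elsewhere. All column sums are $0$ or $1$. The product $A_L\cdots A_1$ fixes the unit vector of the channel $(0,\emptyset)$. Therefore $1\le\hat\rho\le\sigma_1\le1$.

*Step 3: averaging operators.* Fix an admissible $\Delta$, and let $f_j$ be the indicator function of $\{t:\Delta(t)=A_j\}$. Then $f=(f_1,\dots,f_L)$ takes values in the probability simplex $\Sigma\subset\mathbb R^L$. For integers $a\ge0$, define
$$(K_a\varphi)(t)=\int_0^\infty\varphi(t+s)R^ae^{-R^as}\,ds,\qquad m_a=K_af .$$
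The function $m_a$ also takes values in $\Sigma$. For a dyadic interval $J=\{p,\dots,q\}$ with base $a$, set
$$F_{J,a}=\mathbb E\big[f_pK_{\nu_p}f_{p+1}\cdots K_{\nu_{q-1}}f_q\big].$$
Each operator acts on everything to its right, and the expectation is over the draws within $J$. Write $F=F_{\{1,\dots,L\},0}$. By (2), an input $d$ with density $\psi$ in channel $(0,\emptyset)$ satisfies
$$\|(\Delta M)^Ld\|=\int_0^\infty\psi(t)\,(K_0F)(t)\,dt. \tag{10}$$

Below, $\approx$ and $\lesssim$ denote equality and inequality up to an additive error that tends to zero as $R\to\infty$. With $L$ fixed, the error is uniform in time, in $\Delta$, and in the points of $\Sigma$ that occur. Only finitely many such errors are incurred.

If $|\varphi|\le1$, then $K_a\varphi$ is Lipschitz with constant $2R^a$. The kernel of $K_b$ has mean $R^{-b}$, and the operators commute. Hence, for uniformly bounded $\varphi,\varphi'$ and $a<b$,
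$$K_b(\varphi'\,K_a\varphi)\approx(K_b\varphi')(K_a\varphi),\qquad K_aK_b\varphi\approx K_a\varphi. \tag{11}$$

*Step 4: the main estimate.* Let $J$ have size $h=2^\ell$ and base $a$, and put $b=a+w_\ell$. For $x\in\Sigma$, write $x_J=\sum_{j\in J}x_j$. The claim is that
$$h^hK_aF_{J,a}\lesssim x_J^h+2h^{3/2}\big(K_a|m_b-x|_2^2\big)^{1/2}\qquad\text{for all }x\in\Sigma. \tag{12}$$
For $\ell=0$, this follows from $K_af\approx K_am_b$ and the Cauchy–Schwarz inequality.

Now let $\ell\ge1$, and assume (12) for the left and right halves $J'$ and $J''$ of $J$. Fix $\alpha$ in (9) and put $\beta=\alpha+2+w_{\ell-1}$. Let $F^\alpha$ be defined like $F_{J,a}$, but conditionally on $\alpha_J=\alpha$.

Given $\alpha$, the two halves are independent and all their scales exceed $\alpha+2$. Repeated use of the first relation in (11) gives
$$F^\alpha\approx F_{J',\alpha+2}\cdot K_{\alpha+1}F_{J'',\alpha+2}.$$
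Replace $K_\alpha$ by $K_\alpha K_{\alpha+2}$ and use both relations in (11) again to obtain
$$K_\alpha F^\alpha\approx K_\alpha\big[(K_{\alpha+2}F_{J',\alpha+2})\cdot K_{\alpha+1}(K_{\alpha+2}F_{J'',\alpha+2})\big].$$

For $y\in\Sigma$, put $\zeta=(K_{\alpha+2}|m_\beta-y|_2^2)^{1/2}$, so that $\zeta\le\sqrt2$. Put $C=2(h/2)^{3/2}$. The induction hypothesis yields
$$\begin{aligned}(h/2)^hK_\alpha F^\alpha&\lesssim K_\alpha\big[(y_{J'}^{h/2}+C\zeta)(y_{J''}^{h/2}+CK_{\alpha+1}\zeta)\big]\\&\lesssim(y_{J'}y_{J''})^{h/2}+(2C+\sqrt2C^2)K_\alpha\zeta .\end{aligned}$$
Here $y_{J'}y_{J''}\le(y_J/2)^2$ and $2C+\sqrt2C^2\le4C^2=2h^3$. Jensen's inequality and (11) give $K_\alpha\zeta\lesssim(K_\alpha|m_\beta-y|_2^2)^{1/2}$.

The estimate is uniform in $y$, so at time $t$ one may take $y=m_\alpha(t)$. Define
$$v_\alpha(t)=\big(K_\alpha|m_\beta(\cdot)-m_\alpha(t)|_2^2\big)(t)\ge0 .$$
Since $y_J^h\le x_J^h+h^{3/2}|y-x|_2$ on $\Sigma$, it follows that
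$$h^hK_\alpha F^\alpha\lesssim x_J^h+h^{3/2}|m_\alpha-x|_2+2^{h+1}h^3v_\alpha^{1/2}. \tag{13}$$

Because $K_\alpha m_\beta\approx m_\alpha$, expanding the square gives
$$v_\alpha\approx K_\alpha|m_\beta-x|_2^2-|m_\alpha-x|_2^2 .$$
Put $U_c=K_a|m_c-x|_2^2$. As $a<\alpha$, (11) gives $K_av_\alpha\approx U_\beta-U_\alpha$.

As $\alpha$ runs through (9), the intervals $[\alpha,\beta]$ are consecutive, and the last one ends at $b$. Telescoping and $v_\alpha\ge0$ therefore imply
$$U_\alpha\lesssim U_b,\qquad\sum_\alpha K_av_\alpha\lesssim U_b .$$
Apply $K_a$ to (13) and average over the $Q_\ell$ values of $\alpha$. By (11) and Jensen's inequality,
$$h^hK_aF_{J,a}\lesssim x_J^h+h^{3/2}U_b^{1/2}+2^{h+1}h^3(U_b/Q_\ell)^{1/2}.$$
Since $Q_\ell^{1/2}=2^{h+1}h^{3/2}$, this is (12).

*Step 5: stability.* For the whole interval, (12) gives $L^LK_0F\lesssim1+2\sqrt2L^{3/2}$. The right side is strictly less than $2^L$ for $L\ge8$. Hence $R$ can be fixed so that $K_0F\le(2/L)^L$ at all times and for every admissible $\Delta$.

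Every path of nonzero weight in (2) reaches channel $(0,\emptyset)$ within $L$ steps and returns to it every $L$ steps. Also $\|\Delta M\|\le1$. By (10), $\|(\Delta M)^m\|=O((2/L)^m)$. The series (1) thus converges in norm for all $\gamma<L/2$. ∎

## VII. CONCLUSIONS

For $n$ scalar, stable, strictly causal positive LTI systems under arbitrarily time-varying nonnegative feedback, the worst-case conservatism $n$ of the ILC test can be lowered to order $\sqrt n$ using static gains alone, and no further. The dynamics can raise the margin above its discrete-time value by a factor of order $\log n$, and by no more. For identical subsystems this factor is bounded by a constant.

The orders are sharp, but the constants have not been optimised: the guarantee $75\sqrt n$ falls below $n$ only for $n>5625$. The best constants, and the corresponding orders for gains with a bounded rate of variation, are not determined here.
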